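# Sharp Regularity Limits for Feedback Stabilization against a Class of Nonlinear Negative Imaginary Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how regular a feedback can be if it must globally stabilize a nonlinear plant against a class of nonlinear negative imaginary (NI) uncertainties. The plant is in normal form with input-to-state stable internal dynamics. The uncertainty may be lossless. Its storage function is at least $|w|^{q+1}/(q+1)$, where $w$ is its output and $q>1$, and it satisfies a matching steady-state condition. The state feedback of Shi, Petersen and Vladimirov handles this class with Hölder exponent $1/q$. For single-input plants of relative degree two with unit input gain, we prove that no static feedback has a larger exponent, even if it measures $w$. For dynamic feedback that does not measure $w$, the best exponent is exactly $2/(q+1)$, and two controller states attain it. With one state and a measurement of $w$, the controller can be $C^\infty$. For multivariable plants of relative degree at most two, we characterize when a locally Lipschitz static feedback exists. When the decoupling matrix is the identity, we also find the best exponent achievable without measuring $w$.

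**Index Terms:** nonlinear negative imaginary systems, robust stabilization, non-Lipschitz feedback, dynamic feedback, lower bounds.

## I. INTRODUCTION

Negative imaginary (NI) systems theory was introduced in [1] for the robust control of flexible structures with colocated force actuators and position sensors. It was extended to nonlinear systems in [2], using the counterclockwise dynamics of [3]. Roughly speaking, a nonlinear NI system cannot store more energy than the work done on it.

In [4], Shi, Petersen and Vladimirov make a nonlinear plant of relative degree at most two NI by state feedback, and use this to stabilize it against a nonlinear NI uncertainty. Their controller is static and may use the uncertainty output $w$. It adds a potential that is stiff enough to dominate the uncertainty. Related potential-shaping designs appear in [5] and [6].

A nonlinear NI uncertainty can have infinite DC gain at the origin, and the added potential must then be infinitely stiff. The example in [4] contains the uncertainty $\dot w=-w^3+y$, and its controller contains the term $\frac43y^{1/3}$. The same term occurs in [5]. Such a term turns a measurement error of size $\delta$ into a control error of size $\delta^{1/3}$. We ask how far it can be smoothed without losing robustness.

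We consider a class $\mathcal U_q$ of uncertainties whose storage is at least $|w|^{q+1}/(q+1)$ and which satisfy a steady-state condition. The controller of [4] stabilizes the plant against every member of this class. We compare it with all continuous, time-invariant, finite-dimensional controllers that make the whole interconnection globally asymptotically stable for every member. Suppose the plant has a single input, relative degree two, unit input gain and input-to-state stable (ISS) internal dynamics. For $q>1$, the best regularity is as follows, and every entry is attained.

| | $w$ not measured | $w$ measured |
|---|---|---|
| Static | Hölder exponent $1/q$ | Hölder exponent $1/q$ |
| Dynamic | Hölder exponent $2/(q+1)$ | $C^\infty$ |

Thus the exponent in [4] is optimal among static controllers. Neither memory nor a measurement of $w$ alone gives a Lipschitz controller, but together they give a smooth one. For relative degree one, measuring $w$ is enough. The need for memory therefore arises in the case that [4] adds to passivity-based stabilization.

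The closest necessity results are the converse passivity theorems of [7] and the converse NI theorems for linear systems in [8]. They deduce dissipativity from robust stability, but do not address the regularity of feedback. It is classical that some nonlinear systems need nonsmooth feedback [9], and the effect of adding an integrator on stabilization is studied in [10]. Sharp lower bounds on feedback growth were recently derived in [11] from a quantitative form of Brockett's condition. Those bounds come from a degenerate plant vector field, whereas ours hold even for the double integrator. Our proofs show that a controller which is too regular lets the uncertainty displace the output cheaply and recover more energy on the way back.

Section II defines the plants, uncertainties and controllers. Section III constructs the smoother controllers in Theorems 1 and 2. Section IV proves the lower bounds in Theorems 3–5. Section V applies the results to the example of [4], and Section VI concludes the paper.

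*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector and $\mathbf 1$ is the vector of ones. We write $s^{[a]}=|s|^a\operatorname{sign}s$. For $q\ge1$, we write $q'=1+1/q$, so that $1<q'\le2$ and $2\le(q')^q<3$. A function is $\alpha$-Hölder, where $0<\alpha\le1$, if it is Hölder continuous with exponent $\alpha$ on each compact set. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. PRELIMINARIES

Consider a plant in the normal form used in [4]:

$$
\dot z=f^*(z,\xi),\qquad y_i^{(r_i)}=a_i(x)+[A(x)(u+w)]_i,\quad i=1,\dots,p. \tag{1}
$$

Here $r_i\in\{1,2\}$ and $x=(z,\xi)$. The vector $\xi$ consists of all the outputs $y_i$ and of the derivatives $\dot y_i$ for which $r_i=2$. Throughout the paper, $f^*$, $a$ and $A$ are $C^\infty$, $f^*(0,0)=0$, $a(0)=0$, the decoupling matrix $A(x)$ is everywhere nonsingular, and the $z$-subsystem is ISS with respect to $\xi$.

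The signal $w\in\mathbb R^p$ is generated by a finite-dimensional uncertainty

$$
H_c:\quad \dot x_c=f_c(x_c,y),\qquad w=h_c(x_c), \tag{2}
$$

where $f_c$ is locally Lipschitz, $h_c$ is $C^1$, and both vanish at the origin.

**Definition 1 (Nonlinear NI Systems)** [2], [4]. The system (2) is nonlinear NI if it has a positive semidefinite $C^1$ storage function $V_c$ such that $\dot V_c\le y^T\dot w$ along all solutions.

**Definition 2 (The Class $\mathcal U_q$).** Let $q=(q_1,\dots,q_p)$ with $q_i\ge1$. The class $\mathcal U_q$ consists of the nonlinear NI systems (2) that have a positive definite, radially unbounded storage function satisfying:

**U1:** $V_c(x_c)\ge\sum_i|w_i|^{q_i+1}/(q_i+1)$, where $w=h_c(x_c)$.

**U2:** If $y$, $w$ and $V_c$ are constant along a solution defined on $\mathbb R$, then either $x_c\equiv0$, or there is an $i$ with $y_i\ne0$ and $|y_i|\ge|w_i|^{q_i}$.

**Remark 1.** The uncertainty in the example of [4] belongs to $\mathcal U_{(1,3)}$. Condition U2 takes the place of the steady-state argument in the proof of [4, Theorem 5]. Some such condition is needed, because no controller can make the state of the NI system $\dot x_c=0$, $w=x_c$ converge to zero.

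We consider controllers

$$
(u,\dot\eta)=k(x,\eta,w),\qquad \eta\in\mathbb R^n, \tag{3}
$$

where $k$ is continuous and $k(0,0,0)=0$. The controller has *order* $n$, and is *static* if $n=0$. It *does not measure $w$* if $k$ is independent of $w$. Its regularity is that of the whole map $k$. With $X=(x,\eta)$, we write the plant under this controller as

$$
\dot X=F(X,w). \tag{4}
$$

**Definition 3 (Robust Stabilization).** The controller (3) is robustly stabilizing if, for every $H_c\in\mathcal U_q$, the origin of the interconnection (2), (4) is Lyapunov stable, and every maximal solution exists for all $t\ge0$ and converges to the origin. Uniqueness of solutions is not assumed.

## III. CONTROLLER SYNTHESIS WITH IMPROVED REGULARITY

Our controllers have the form

$$
u=A(x)^{-1}(\nu-a(x))-w, \tag{5}
$$

which gives $y_i^{(r_i)}=\nu_i$. We design each channel separately and omit its index. A *channel* is a system $y^{(r)}=\nu$, $\dot\eta=\gamma$ with scalar input $w$. The functions $\nu$ and $\gamma$ depend continuously on the channel state and $w$, and vanish at zero. We write $v=\dot y$ when $r=2$.

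**Definition 4 (Stiff Channels).** A channel is $q$-stiff if it has a positive definite, radially unbounded $C^1$ storage function $V$ such that:

(i) $V\ge|y|^{q'}$ and $\dot V\le w\dot y$;

(ii) if $\dot V\equiv w\dot y$ along a solution on $\mathbb R$ with continuous input, then $y$ and $w$ are constant, $|y|\le|w|^q/2$, and the channel state is zero if $w=0$.

The next lemma uses the Lyapunov function of [4].

**Lemma 1.** If channel $i$ is $q_i$-stiff for every $i$, then the controller (5) is robustly stabilizing.

*Proof.* Let $W=\sum_iV_i+V_c-y^Tw$. For $\tau>0$, Young's inequality gives

$$
|y_iw_i|\le\frac{\tau^{q_i'}}{q_i'}|y_i|^{q_i'}+\tau^{-(q_i+1)}\frac{|w_i|^{q_i+1}}{q_i+1}.
$$

Taking $\tau$ slightly above one and using U1, we get $|y^Tw|\le\vartheta(\sum_iV_i+V_c)$ for some $\vartheta<1$. Hence $W$ is positive definite and radially unbounded in $(\xi,\eta,x_c)$. These variables evolve independently of $z$, and

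$$
\dot W=\sum_i(\dot V_i-w_i\dot y_i)+(\dot V_c-y^T\dot w)\le0.
$$

This gives stability and boundedness of their dynamics.

Each limit point of a solution lies on a solution defined on $\mathbb R$ along which $W$ is constant. This form of the invariance principle follows from the Arzelà–Ascoli theorem and does not need uniqueness. Along such a solution, every bracket in $\dot W$ vanishes. By (ii), $y$ and $w$ are constant and $|y_i|\le|w_i|^{q_i}/2$, and then $V_c$ is constant too. The second alternative in U2 is impossible, so $x_c\equiv0$. Thus $w=0$ and all channel states vanish. Stability and convergence of $z$ follow from the ISS property; see [4, Lemma 6]. ∎

With the potential $\sum_i|y_i|^{q_i'}$ and unit damping, the controller of [4] is (5) with

$$
\nu=w-q'y^{[1/q]}\quad(r=1),\qquad \nu=w-q'y^{[1/q]}-v\quad(r=2). \tag{6}
$$

The respective storage functions $|y|^{q'}$ and $|y|^{q'}+v^2/2$ satisfy $\dot V=w\dot y-\dot y^2$. At rest we have $|y|=(|w|/q')^q$. These channels are therefore $q$-stiff, and they are $(1/q)$-Hölder. If $A\equiv I$, the resulting controller does not measure $w$.

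We first remove the singularity by using both memory and $w$. Choose an integer $N\ge0$ with $2N+1\ge q$, and set

$$
\varphi(s)=\frac{s^{2N+1}}{3(1+s^2)^N}.
$$

This is an increasing $C^\infty$ bijection of $\mathbb R$ with $|\varphi(s)|\le|s|^q/3$, and its inverse $\iota$ is uniformly continuous. Only these properties are used. When $q$ is an odd integer, we may therefore take $\varphi(s)=s^q/3$ instead.

**Lemma 2.** The channel $\dot y=\varphi(w)-y$ is $q$-stiff. So is the channel

$$
\dot\eta=w-\eta,\qquad \dot v=\varphi'(\eta)(w-\eta)+\varphi(\eta)-y-2v. \tag{7}
$$

*Proof.* Let $\Phi(s)=\int_0^s\varphi$ and $\Psi(s)=\int_0^s\iota$. Since $|\iota(y)|\ge(3|y|)^{1/q}$ and $(q')^q<3$, we have $\Psi(y)\ge|y|^{q'}$.

For the first channel, take $V=\Psi(y)$. Then

$$
\dot V-w\dot y=-(w-\iota(y))(\varphi(w)-y)\le0.
$$

Equality for all time forces $y=\varphi(w)$ and $\dot y=0$, which gives (ii).

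For (7), put $\zeta=\varphi(\eta)-v$ and $\sigma=y-\zeta$. Then $\dot\zeta=v+\sigma$ and $\dot\sigma=-\sigma$. Let $\omega$ be the modulus of continuity of $\iota$. It is continuous, nondecreasing and positive away from zero. Define

$$
V=\big[\Phi(\eta)+\Psi(\zeta)-\eta\zeta\big]+\Psi(y)+4\int_0^{|\sigma|}\omega(2s)\,ds.
$$

The bracket is the Fenchel gap, familiar from the analysis of mirror descent [12]. It is nonnegative, vanishes only when $\zeta=\varphi(\eta)$, and tends to infinity with $|\eta|$ when $\zeta$ is bounded. Thus $V$ is $C^1$, positive definite, radially unbounded and at least $|y|^{q'}$.

Set $g=\iota(\zeta+v)-\iota(\zeta)$ and $h=\iota(\zeta+\sigma)-\iota(\zeta)$. Using $\eta=\iota(\zeta+v)$, we obtain

$$
\dot V-wv=-2gv+hv-g\sigma-4|\sigma|\omega(2|\sigma|),
$$

where $gv=|g||v|$. If $|v|\ge2|\sigma|$, monotonicity of $\iota$ gives $hv\le gv$, and also $|g\sigma|\le gv/2$. If $|v|<2|\sigma|$, then $|hv|+|g\sigma|\le3|\sigma|\omega(2|\sigma|)$. In both cases,

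$$
\dot V\le wv-\tfrac12gv-|\sigma|\omega(2|\sigma|).
$$

If $\dot V\equiv wv$, then $v\equiv\sigma\equiv0$. Hence $\varphi(\eta)=y$ is constant, and so $w=\eta$. This gives (ii). ∎

**Theorem 1.** For the plant (1) and any $q$, there is a $C^\infty$ robustly stabilizing controller that measures $w$. Its order is the number of channels with $r_i=2$ and $q_i>1$.

*Proof.* Use (6), which is linear, in the channels with $q_i=1$. Use Lemma 2 in the other channels, and apply Lemma 1. ∎

We now consider controllers that do not measure $w$. The next design uses weighted homogeneity [13]. Its first state acts as a spring whose extension is obtained by integrating $v$. Its second state grows during fast motion and keeps the spring away from its singular point.

**Lemma 3.** Let $r=2$, $q>1$ and $\alpha=2/(q+1)$. There is a $q$-stiff channel with $\eta\in\mathbb R^2$ in which $\nu-w$ and $\gamma$ are $\alpha$-Hölder functions of $(y,v,\eta)$ alone.

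*Proof.* Note that $0<\alpha<1$ and $(2-\alpha)q'=2$. The function $\psi(\eta)=\eta_1\|\eta\|^{1-\alpha}$ is $C^1$, and its partial derivatives satisfy

$$
\psi_1\ge\|\eta\|^{1-\alpha},\qquad|\psi_2|\le\|\eta\|^{1-\alpha}.
$$

The function $m(\eta)=\|\eta\|^2/\psi_1(\eta)$, with $m(0)=0$, is smooth away from zero and homogeneous of degree $1+\alpha$. It is therefore $C^1$.

*Storage function.* Put $d=y-\psi(\eta)$ and $Q=|d|^{q'}$, and define

$$
D(d,\eta_2)=Q\left(2-\frac{\eta_2}{\sqrt{Q+\eta_2^2}}\right),\qquad U(y,\eta)=2\|\eta\|^2+2D,\qquad V=U+\frac{v^2}2,
$$

with $D(0,0)=0$. We have $Q\le D\le3Q$ and $|\partial D/\partial Q|\le4$. Moreover,

$$
\left|\frac{\partial D}{\partial d}\right|\le8Q^{\alpha/2},\qquad \frac{\partial D}{\partial\eta_2}=-\frac{Q^2}{(Q+\eta_2^2)^{3/2}}. \tag{8}
$$

Both derivatives tend to zero at the origin, so $D$ and $U$ are $C^1$. Since $|\psi|^{q'}\le\|\eta\|^2$,

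$$
U\ge2\big(|\psi|^{q'}+|d|^{q'}\big)\ge|y|^{q'}.
$$

Together with $U\ge2\|\eta\|^2$, this shows that $V$ is positive definite and radially unbounded.

*Dynamics.* There is a $C^\infty$ map $S(y,\eta)\in\mathbb R^2$ that vanishes where $\nabla_\eta U=0$ and satisfies $S^T\nabla_\eta U<0$ elsewhere. This is the usual pseudo-gradient construction. Cover the open set $\{\nabla_\eta U\ne0\}$ by countably many balls, on each of which a constant vector has negative inner product with $\nabla_\eta U$. Multiply each vector by a smooth bump function that is positive on its ball and zero outside. Sum these with positive weights small enough to give convergence in $C^\infty$.

Let $R=(v^2+\|\eta\|^2)^{1/2}$, and define the channel by

$$
\dot v=w-\frac{4\eta_1m}{R^2}-\lambda vR^{\alpha-1},\qquad
\dot\eta=\begin{bmatrix}vm/R^2\\ v^2R^{\alpha-2}\end{bmatrix}+S(y,\eta), \tag{9}
$$

where

$$
\lambda=5+\sup_{\tau\ge0}\left(32\tau^\alpha-\frac{2\tau^4}{(1+\tau^2)^{3/2}}\right).
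$$

The supremum is finite because $\alpha<1$. The terms in (9) containing $R$ are set to zero at $R=0$. Each is homogeneous of degree $\alpha$ in $(v,\eta)$ and $C^1$ away from zero, and hence is $\alpha$-Hölder.

*Dissipation.* The term $S$ contributes $S^T\nabla_\eta U$ to $\dot V$. For $R>0$, put $\chi=v^2/R^2$ and $\tau=\sqrt Q/R$. The other terms of (9) contribute

$$
v-\psi_1\frac{vm}{R^2}-\psi_2\chi R^\alpha=\chi(v-\psi_2R^\alpha)
$$

to $\dot d$, and this has absolute value at most $2\chi R$. The two terms $\pm4\eta_1vm/R^2$ in $\dot V$ cancel. Using (8) and $|\eta_2|\le R$, we get

$$
\begin{aligned}
\dot V-wv&\le\chi R^{1+\alpha}\left(4-\lambda+32\tau^\alpha-\frac{2\tau^4}{(1+\tau^2)^{3/2}}\right)+S^T\nabla_\eta U\\
&\le-v^2R^{\alpha-1}+S^T\nabla_\eta U .
\end{aligned}
$$

At $R=0$, only the term $S^T\nabla_\eta U$ is present. This proves (i).

*Equality.* Suppose $\dot V\equiv wv$. Then $v\equiv0$ and $\nabla_\eta U\equiv0$. Hence $S\equiv0$, and (9) shows that $y$, $\eta$ and $w$ are constant.

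If $\eta=0$, then $w=0$ and $0=\partial U/\partial\eta_2=-2\sqrt Q$, so $y=0$.

If $\eta\ne0$, then (9) gives $w=4\eta_1/\psi_1$. The equation $\partial U/\partial\eta_1=0$ shows that this equals $\partial U/\partial y$. Since $U(s^{2-\alpha}y,s\eta)=s^2U(y,\eta)$ for $s>0$, Euler's identity gives $yw=q'U>0$. Hence $w\ne0$, and $U\ge|y|^{q'}$ gives $|y|\le(|w|/q')^q$. This proves (ii). ∎

**Theorem 2.** Suppose $A\equiv I$. There is a robustly stabilizing controller that does not measure $w$ and is $\alpha_*$-Hölder, where

$$
\alpha_*=\min_i\frac{r_i}{q_i+r_i-1}. \tag{10}
$$

It has two states for each channel with $r_i=2$ and $q_i>1$.

*Proof.* Use Lemma 3 in those channels and (6) in the others. The signal $w$ cancels in (5), and Lemma 1 applies. ∎

## IV. LOWER BOUNDS FOR ROBUSTLY STABILIZING CONTROLLERS

In this section, the controller is an arbitrary system of the form (3). We do not assume that it decouples the channels or makes the plant NI. We first test it against three simple uncertainties.

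**Lemma 4.** Suppose the controller is robustly stabilizing. Then:

(a) the origin of $\dot X=F(X,0)$ is globally asymptotically stable;

(b) for each $i$, there is $\bar w\in\mathbb R$ with $F(0,\bar we_i)\ne0$;

(c) for each $i$, each $\varepsilon>0$ and either sign, every maximal solution of $\dot X=F(X,\pm\varepsilon e_i)$ satisfies $\pm y_i<\varepsilon^{q_i}$ at some time.

*Proof.* For (a), use $\dot x_c=-x_c$, $w=0$ and $V_c=x_c^2$.

For (b), write $q=q_i$ and use

$$
\dot x_{c1}=x_{c2},\qquad\dot x_{c2}=y_i-x_{c1}^{[q]},\qquad w=x_{c1}e_i,
$$

with $V_c=|x_{c1}|^{q+1}/(q+1)+x_{c2}^2/2$. Then $\dot V_c=y^T\dot w$, and constant $w$ forces $x_{c2}=0$ and $y_i=w_i^{[q]}$. This system therefore belongs to $\mathcal U_q$. If (b) failed, it could oscillate forever while $X\equiv0$.

For (c) with the positive sign, use

$$
\dot x_c=\big(|x_c-\varepsilon|+\max\{\varepsilon^q-y_i,0\}\big)\big(y_i-x_c^{[q]}\big),\qquad w=x_ce_i.
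$$

This system is NI with $V_c=|x_c|^{q+1}/(q+1)$. At rest, either $y_i=x_c^{[q]}$, or $x_c=\varepsilon$ and $y_i\ge\varepsilon^q$. Hence U2 holds. A solution violating (c), together with $x_c\equiv\varepsilon$, would be a maximal solution of the interconnection that does not converge to zero. The negative sign is symmetric. ∎

The next lemma realizes any bounded input that extracts unlimited energy as the output of one time-invariant member of $\mathcal U_q$.

**Lemma 5.** Suppose (4) has a solution on $[0,\infty)$ with output $y_*$ and a bounded $C^\infty$ input $w_*$ that vanishes near $t=0$. If

$$
I(t)=\int_0^ty_*^T\dot w_*\,d\tau\to\infty\quad\text{as }t\to\infty,
$$

then there is an $H_c\in\mathcal U_q$ for which the interconnection has an unbounded solution.

*Proof.* Extend $w_*$ and $I$ by zero to negative times, and extend $y_*$ to a $C^1$ function on $\mathbb R$. Since $I\to\infty$, we can choose an unbounded $C^\infty$ function $b$ such that $b=0$ on $(-\infty,0]$, $b'>0$ on $(0,\infty)$, and $b-I$ is bounded above. Define the $C^2$ function

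$$
E(\theta)=\big(E_0+I(\theta)-b(\theta)-\arctan\theta\big)/p,
$$

with $E_0$ so large that $E(\theta)\ge1+|w_{*i}(\theta)|^{q_i+1}$ for all $i$ and $\theta$.

Take $x_c=(s,\theta)\in\mathbb R^p\times\mathbb R$, and set

$$
h_{c,i}=s_iw_{*i}(\theta),\qquad V_c=E(\theta)\sum_i|s_i|^{q_i+1}+b(\theta)+b(-\theta).
$$

Then $V_c$ is positive definite and radially unbounded, and U1 holds. With $G=V_c-y^Th_c$, define

$$
\dot s=-\big(\|s-\mathbf1\|^2+\|y-y_*(\theta)\|^2\big)\nabla_sG,\qquad
\dot\theta=-(1+\theta^2)\,\partial_\theta G. \tag{11}
$$

This vector field is $C^1$ and vanishes at $(x_c,y)=0$. The system is NI because

$$
\dot V_c-y^T\dot w=\dot s^T\nabla_sG+\dot\theta\,\partial_\theta G\le0. \tag{12}
$$

When $s=\mathbf1$ and $y=y_*(\theta)$, the definition of $E$ gives

$$
\partial_\theta G=-\frac1{1+\theta^2}-b'(-\theta)<0. \tag{13}
$$

To check U2, suppose $y$, $w$ and $V_c$ are constant. Equality holds in (12), so $\partial_\theta G=0$. By (13), the scalar factor in the equation for $\dot s$ is then nonzero, and hence $\nabla_sG=0$. If some $s_i\ne0$, this gives

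$$
y_iw_i=(q_i+1)E(\theta)|s_i|^{q_i+1}>|w_i|^{q_i+1},
$$

which implies the second alternative in U2. If $s\equiv0$, then $b'(\theta)=b'(-\theta)$, so $\theta\equiv0$. Thus $H_c\in\mathcal U_q$.

Finally, (13) shows that $x_c(t)=(\mathbf1,t)$ solves (11) for $t\ge0$ with input $y_*$. Its output is $w_*$. Together with the given solution of (4), it is an unbounded solution of the interconnection. ∎

A *run* is a solution of (4) on a compact interval whose input is $C^\infty$, zero near the initial time and constant near the final time. Its *cost* is $\int|w^T\dot y|\,dt$. A *switch* moves $w$ smoothly and monotonically along the segment between two constant values. Since $F$ is continuous, a switch can be made with arbitrarily small duration, cost and change in $X$.

We now bound the cost of displacing the output from rest. This is a quantitative relative of the required supply of Willems [14].

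**Lemma 6.** Let $j$ be a channel and $\ell>0$. Suppose there are $\delta,M>0$ such that, from every initial state with $\|X\|\le\delta$, there is a run that

- satisfies $\|w\|\le M$ and $\|y\|\le M$,
- ends with $|y_j|\ge\ell$, and
- has cost at most $\ell^{q_j'}/8$.

Then the controller is not robustly stabilizing.

*Proof.* Suppose it is. Write $q=q_j$ and $\varepsilon=(\ell/2)^{1/q}$. From a state in the $\delta$-ball, perform the following cycle.

1. Follow the given run. Denote its final output and input by $y^\circ$ and $w^\circ$. Say $y_j^\circ\ge\ell$; the other sign is symmetric.
2. Switch to $w=\varepsilon e_j$ and hold this input until $y_j=\ell/2$. This happens by Lemma 4(c).
3. Switch to $w=0$ and wait for at least one time unit, until $\|X\|\le\delta$. This happens by Lemma 4(a).

Consider $I=\int y^T\dot w\,dt$. By integration by parts, the first step adds at least $(y^\circ)^Tw^\circ-\ell^{q'}/8$. Up to arbitrarily small errors, the two switches add $\varepsilon y_j^\circ-(y^\circ)^Tw^\circ$ and $-\varepsilon\ell/2$. Nothing is added while $w$ is constant. Since

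$$
\varepsilon\ell/2=(\ell/2)^{q'}\ge\ell^{q'}/4,
$$

we can make the cycle increase $I$ by at least $\ell^{q'}/16$.

Within a cycle, $I$ falls below its initial value by at most a constant depending only on $M$, $\ell$ and $q$. Repeating the cycle therefore gives a solution on $[0,\infty)$ with bounded smooth input and $I\to\infty$. Lemma 5 now contradicts robust stabilization. ∎

The lower bounds are stated in terms of

$$
\kappa(\rho)=\max_{\|X\|\le\rho}\|k(X,0)\|.
$$

An $\alpha$-Hölder controller has $\kappa(\rho)=O(\rho^\alpha)$. We also put $\mu(\rho)=\max_{\|X\|\le\rho}\|F(X,0)\|$. Smoothness of the plant gives, for small $\rho$,

$$
\mu(\rho)\le C(\rho+\kappa(\rho)). \tag{14}
$$

**Theorem 3.** Let $p=1$, $r=2$ and $q>1$. Every static robustly stabilizing controller, whether or not it measures $w$, satisfies $\kappa(\rho)\ge c\rho^{1/q}$ for some $c>0$ and all small $\rho$.

*Proof.* We move the output slowly, using a sequence of short pushes. By Lemma 4(b), $F(0,\bar w)\ne0$ for some $\bar w$. Only its $\dot v$-component can be nonzero. We take this component to be positive; otherwise the same argument applies to $(-y,-v)$. Choose a closed ball $\mathcal N$ about the origin and constants $\beta,L>0$ such that, on $\mathcal N$, the input $\bar w$ gives $\dot v\ge\beta$, and

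$$
\|f^*\|\le L(\|z\|+|y|+|v|).
$$

Let $\ell$ be small, and start from any state with $\|x\|\le\ell^2$. Alternate between two phases, beginning with a push:

- *Push:* apply $w=\bar w$ until $v=3\ell$.
- *Coast:* apply $w=0$ until $v=\ell$.

Make the duration, cost and state change of the $n$-th switch at most $2^{-n}\ell^2$. Stop when $y$ reaches $\ell$, after completing any switch in progress.

The following estimates hold while $x\in\mathcal N$. Each push lasts at most $4\ell/\beta$ and has $|v|\le3\ell$, so its displacement and cost are $O(\ell^2)$. After the first push, $v\ge\ell/2$. Hence, for small $\ell$, the elapsed time is at most $3$, $|y|\le2\ell$ and $\int|v|\,dt\le2\ell$. Gronwall's inequality gives $\|z\|\le C\ell$. Thus there is a constant $C_0$, independent of $\ell$, such that

$$
\|x\|\le C_0\ell\quad\text{whenever }|v|\le4\ell. \tag{15}
$$

In particular, $\|x\|\le C_0\ell$ during pushes and switches, and at the start of each coast. By Lemma 4(a), each coast stays in the interior of $\mathcal N$ when $\ell$ is small. The state therefore never leaves $\mathcal N$.

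Each completed coast contains an interval on which $v$ goes from $2\ell$ to $\ell$ while staying between these values. By (15), this takes time at least $\ell/\mu(C_0\ell)$. There are consequently at most $3\mu(C_0\ell)/\ell$ completed coasts, and at most one more push than that. The procedure thus gives a run that reaches $y\ge\ell$ with cost at most $C(\ell^2+\ell\mu(C_0\ell))$.

Lemma 6 now implies that, for all small $\ell$,

$$
\ell^{1+1/q}/8<C\big(\ell^2+\ell\mu(C_0\ell)\big).
$$

Since $q>1$, we obtain $\mu(\rho)\ge c\rho^{1/q}$ for small $\rho$. The claim follows from (14). ∎

**Theorem 4.** For the multivariable plant (1), with controllers allowed to measure $w$, the following are equivalent:

(i) there is a locally Lipschitz static robustly stabilizing controller;

(ii) there is a $C^\infty$ static robustly stabilizing controller;

(iii) $q_i=1$ for every channel with $r_i=2$.

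*Proof.* Theorem 1 shows that (iii) implies (ii), and (ii) implies (i). Suppose (i) holds while $r_i=2$ and $q_i>1$ for some $i$. By Lemma 4(b), $d=F(0,\bar we_i)\ne0$ for some $\bar w$. Let $d_j$ be the component of $d$ that gives $y_j^{(r_j)}$. All other components are zero. Choose $j=i$ if $d_i\ne0$, and otherwise choose any $j$ with $d_j\ne0$.

Let $\tau$ be small. Starting from $\|x\|\le\tau^2$, switch to $w=\bar we_i$, hold it for time $\tau$, and switch back to zero. With sufficiently fast switches, $x(t)=td+O(\tau^2)$, and the cost is

$$
|\bar wd_i|\tau^2/2+O(\tau^3)=o(\tau^{q_j'}).
$$

The last estimate holds because $q_j'\le2$, with strict inequality if $d_i\ne0$.

If $r_j=1$, we already have $|y_j|\ge c\tau$. If $r_j=2$, continue with $w=0$. The Lipschitz bound and Gronwall's inequality give $\|x\|\le C\tau$ and $|\ddot y_j|\le C\tau$ for one time unit. Hence $|\dot y_j|\ge|d_j|\tau/2$ for a positive time independent of $\tau$. We reach $|y_j|\ge c\tau$ at no further cost. In both cases, Lemma 6 with $\ell=c\tau$ gives a contradiction. ∎

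**Remark 2.** Lemma 4(b) is the only step that needs a lossless uncertainty. It excludes a controller that simply cancels $w$, which would leave such an uncertainty oscillating. Theorems 3 and 4 rely on this step, but the next theorem does not.

**Theorem 5.** Suppose $q_i>1$ and $A_{ii}(0)\ne0$, and let $\alpha=r_i/(q_i+r_i-1)$. Every robustly stabilizing controller that does not measure $w$, of any order, satisfies $\kappa(\rho)\ge c\rho^\alpha$ for some $c>0$ and all small $\rho$.

*Proof.* Write $q=q_i$ and $r=r_i$. If the claim fails, then (14) and $\alpha<1$ give a sequence $\rho\to0$ along which $\mu(\rho)=o(\rho^\alpha)$. Since the controller does not measure $w$,

$$
F(X,w)=F(X,0)+B(x)w,
$$

where the operator norm of $B$ is at most some $\beta>0$ near the origin. Fix a small $\vartheta>0$, and set

$$
\varepsilon=\vartheta\rho^\alpha,\qquad T=\frac{\rho}{4\beta\varepsilon},\qquad \ell=\tfrac14|A_{ii}(0)|\,\varepsilon T^r.
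$$

Starting sufficiently near the origin, switch to $w=\varepsilon e_i$ and hold it for time $T$. Along the sequence, $\mu(\rho)=o(\varepsilon)$. Hence $\|\dot X\|\le2\beta\varepsilon$ in the $\rho$-ball, and the solution stays in this ball. Uniformly during the hold,

$$
y_i^{(r)}=\varepsilon\big(A_{ii}(0)+o(1)\big).
$$

Take the initial ball and the switch small enough, depending on $\rho$. Integration then shows that the run ends with $|y_i|\ge\ell$ and has cost at most $2|A_{ii}(0)|\varepsilon^2T^r=8\varepsilon\ell$.

Since $r/\alpha=q+r-1$, we have

$$
\ell=c_0\,\vartheta^{-(q+r-1)}\varepsilon^q,
$$

with $c_0>0$ independent of $\vartheta$ and $\rho$. We may therefore fix $\vartheta$ at the outset so that $\ell\ge(64\varepsilon)^q$. The cost is then at most $\ell^{q'}/8$, contradicting Lemma 6. ∎

**Corollary 1.** Suppose $A\equiv I$. The largest Hölder exponent in $(0,1]$ of a robustly stabilizing controller that does not measure $w$ is $\alpha_*$ in (10). If also $p=1$, $r=2$ and $q>1$, then the table in Section I is exact, and the least order of a locally Lipschitz robustly stabilizing controller is one.

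*Proof.* The first statement follows from Theorems 2 and 5. The static entries of the table follow from (6) and Theorem 3. The remaining claims follow from Theorems 1 and 4. ∎

## V. EXAMPLE

Consider the plant in [4, Section V]:

$$
\begin{aligned}
\dot z&=-z-z^3+\xi_1^2,&\dot\xi_1&=\sin z+u_1+w_1,\\
\dot\xi_2&=\xi_3,&\dot\xi_3&=\xi_1+\xi_2^2+\xi_3+u_2+w_2,
\end{aligned}
$$

with $y=(\xi_1,\xi_2)$ and $q=(1,3)$. The controller given there is

$$
u_1=-\sin z-2\xi_1,\qquad u_2=-\xi_1-\xi_2^2-\tfrac43\xi_2^{1/3}-2\xi_3.
$$

This is (5) with (6), so it is robustly stabilizing for all of $\mathcal U_{(1,3)}$.

The cube root cannot be improved by a law $u=k(x)$. To see this, let $\bar x=(0,0,\ell,0)$ with $\ell>0$, and put $\bar w=-k(\bar x)-\ell^2e_2$. If $|\bar w_2|^3\le\ell$, then the uncertainty

$$
\dot x_c=\big(\|x_c-\bar w\|+\|y-\ell e_2\|\big)\begin{bmatrix}y_1-x_{c1}\\y_2-x_{c2}^3\end{bmatrix},\qquad w=x_c,
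$$

belongs to $\mathcal U_{(1,3)}$, with $V_c=x_{c1}^2/2+x_{c2}^4/4$. The interconnection then has the nonzero equilibrium $(\bar x,\bar w)$. Robust stabilization therefore requires $|k_2(\bar x)+\ell^2|>\ell^{1/3}$.

Theorem 4 shows that no static law is both locally Lipschitz and robustly stabilizing, even if it measures $w$. Corollary 1 shows that memory alone raises the best exponent from $1/3$ to exactly $1/2$.

With both memory and a measurement of $w_2$, Lemma 2 with $\varphi(s)=s^3/3$ gives

$$
\begin{aligned}
\dot\eta&=w_2-\eta,\\
u_1&=-\sin z-2\xi_1,\\
u_2&=-\xi_1-\xi_2^2-\xi_2-3\xi_3+(\eta^2-1)w_2-\tfrac23\eta^3.
\end{aligned}
$$

This real analytic controller makes the plant nonlinear NI from $w$ to $y$. It globally asymptotically stabilizes the interconnection for every uncertainty in $\mathcal U_{(1,3)}$, including the one in [4].

## VI. CONCLUSION

This paper finds the limits on feedback regularity for robust global stabilization against the nonlinear NI class $\mathcal U_q$. Consider a single-input plant of relative degree two with unit input gain and ISS internal dynamics, and let $q>1$. The exponent $1/q$ of the controller in [4] is then optimal among static controllers. Memory raises the best exponent to $2/(q+1)$, and one state together with a measurement of the uncertainty output gives a smooth controller.

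Two questions remain open here. One is the best exponent for controllers of order one that do not measure $w$. The other is the exact static exponent for multivariable plants when $w$ is measured.
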